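# ONE SMALL CONTROL IDENTIFIES A NONLINEAR DIFFUSION LAW: UNIVERSAL INPUTS, G-CONVERGENCE AND MIN-MAX REGRET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $\partial x/\partial t-\operatorname{div}D_\xi\varphi(z,Dx)=u$ on $T\times Z$, with $Z\subset\mathbf R^N$. The convex integrand $\varphi$ is unknown, independent of time and only measurable in $z$. It is either uniformly convex with Lipschitz gradient, or of $p$-Laplace type with $p>2$. The control acts, and the state is observed, throughout $Z$.

We prove that a generic control in any ball of $L^2(T\times Z)$, or for $N\ge3$ of $L^\infty(T,L^2(Z))$, is universal: for all such $\varphi$ at once, the state on any time interval determines $\varphi(z,\xi)$ for almost every $z$ and every $\xi$. Consequently, under uniform structure bounds, G-convergence to such a law is equivalent to the convergence of one trajectory. For a G-compact family of such laws, with continuous cost and value, one strategy is nearly optimal for every member. For $p=2$, no control in $L^s(T\times Z)$ with $s>2$ is universal.

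*Key words and phrases:* Monotone operator, universal input, G-convergence, min-max problem, martingale, homogenization.

## 1. Introduction

Let $T=[0,b]$ and let $Z\subset\mathbf R^N$ be a bounded smooth domain. We study the system

$$
\left\{\begin{array}{l}
\dfrac{\partial x}{\partial t}-\operatorname{div}a(z,Dx)=u\quad\text{on }T\times Z,\qquad a=D_\xi\varphi,\\[2mm]
x(0)=x_0,\qquad x|_{T\times\partial Z}=0,\qquad u\in\mathcal U.
\end{array}\right\}\tag{1}
$$

The pair $\lambda=(\varphi,x_0)$ is only known to lie in a set $E$. Given a cost $J(\lambda,u)$, Papageorgiou [12] studied the problems

$$\beta=\inf_{u\in\mathcal U}\sup_{\lambda\in E}J(\lambda,u),\tag{$P_1$}$$

$$m_1(\lambda)=\inf_{u\in\mathcal U}J(\lambda,u).\tag{$P_2$}$$

His results rest on the fact that G-convergence of the operators implies convergence of the states. The first problem describes a controller who never learns $\lambda$, and the second a controller who is told $\lambda$. We ask how much of this difference remains when the controller may look at the state.

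There is an apparent obstruction. A trajectory says nothing about an operator away from the states it visits, and a small control supplies little energy. For abstract monotone operators this is decisive, because the operator can be changed outside a ball containing all trajectories. We show that locality removes the obstruction for (1). Under hypotheses $H(\varphi)$ and $H(U)$ below, we obtain the following.

* A generic admissible control determines every law $\varphi(z,\xi)$, for all $\xi$ however large, from the state on an arbitrarily short time interval (theorem 6). The bound on the controls may be arbitrarily small.
* For such a control, convergence of the states implies G-convergence (theorem 7). This is a converse to proposition 1 of [12].
* If $E$ is G-compact and $J$ and $m_1$ are continuous, then one strategy, using finitely many approximate measurements, achieves $m_1(\lambda)+\varepsilon$ for every $\lambda$ (theorem 8).
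* The phenomenon is critical. For $p=2$ it fails for every control in $L^s(T\times Z)$ with $s>2$ (proposition 9).

Generic universal inputs for analytic finite-dimensional systems are due to Sussmann [15]. Sontag and Wang [14] found inputs that serve all such systems simultaneously. Boullé, Halikias, Otto and Townsend [3] study recovery from one input for analytic systems and for lower order elliptic coefficients. He, Zhao and Zhong [8] study what one solution reveals about a linear equation. Without analyticity, Scholl, Bacho, Boche and Kutyniok [13] observe that a continuous nonlinearity is identifiable exactly when the solution visits a dense set of its arguments.

For quasilinear diffusion, [7] and [9] recover a function of one variable, and [10] uses a family of experiments. These papers observe much less of the state than we do. We know of no earlier result in which one small input determines a non-analytic law depending on both $z$ and $\xi$.

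Our construction uses the fact that different points $z$ may reach a large gradient at different times. A sawtooth pulse of slope $c$, followed by its negative, raises a component of the gradient by $c$ at every point, at one of two instants. Its energy is $o(c)$. Hence $n$ pulses with $c=1/n$, placed on nested scales, move the gradient by a unit vector with total energy $o(1)$. The main work is to prove this for rough nonlinear equations, with pulses that do not depend on the law, and then to recover the flux from its divergence.

Prescribing gradients by superposing small oscillations is an established idea; see Alberti [1]. The critical scaling is akin to that of polar sets for the heat equation [16]. Identifying an uncertainty from a compact set during the motion is related to the full-memory strategies of Kryazhimskii [11].

Section 4 gives three examples.

## 2. Preliminaries

Let $2\le p<\infty$, $1/p+1/q=1$, $X=W^{1,p}_0(Z)$ and $H=L^2(Z)$. We write $\|\cdot\|_s$ for the norm of $L^s(Z)$ and $(\cdot,\cdot)$ for the inner product of $H$. Set

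$$V(\xi)=\big(|\xi_i|^{(p-2)/2}\xi_i\big)_{i=1}^N .$$

Then $|\xi-\eta|^p\le C|V(\xi)-V(\eta)|^2$ and $|V(\xi)|^2\le C|\xi|^p$.

$H(\varphi)$: $\varphi:Z\times\mathbf R^N\to\mathbf R$ is measurable in $z$ and $C^1$ in $\xi$, with $\varphi(z,0)=0$ and $a(z,0)=0$. For some $\Lambda\ge1$,

1. $|a(z,\xi)-a(z,\eta)|\le\Lambda(1+|\xi|+|\eta|)^{p-2}|\xi-\eta|$,
2. $(a(z,\xi)-a(z,\eta))\cdot(\xi-\eta)\ge\Lambda^{-1}|\xi-\eta|^p$,
3. $(a(z,\xi)-a(z,\eta))\cdot(\xi-\eta)\ge\Lambda^{-1}|V(\xi)-V(\eta)|^2$.

We call $\varphi$ a *law* if it satisfies all of this except possibly condition 3, and a *regular law* if condition 3 also holds. Laws that agree for almost every $z$ are identified. For $p=2$ every law is regular. A *test field* is a Carathéodory map $d:Z\times\mathbf R^N\to\mathbf R^N$ that satisfies $d(z,0)=0$ and condition 1 with $\Lambda=1$.

Every law satisfies the following local form of the Baillon–Haddad inequality [2]:

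$$|a(z,\xi)-a(z,\eta)|^2\le C(1+|\xi|+|\eta|)^{p-2}\,(a(z,\xi)-a(z,\eta))\cdot(\xi-\eta).\tag{2}$$

Indeed, let $f\ge0$ be $\varphi(z,\cdot)$ minus its tangent plane at $\eta$, and let $K=\Lambda[5(1+|\xi|+|\eta|)]^{p-2}$. Then
$$0\le f(\xi-Df(\xi)/K)\le f(\xi)-|Df(\xi)|^2/(2K),$$
while $f(\xi)\le Df(\xi)\cdot(\xi-\eta)$.

Put $Ax=-\operatorname{div}a(z,Dx)$ and $\Phi(x)=\int_Z\varphi(z,Dx)\,dz$. Laws $\varphi_n$ *G-converge* to $\varphi$ if $A_n^{-1}f\to A^{-1}f$ weakly in $X$ for all $f\in X^*$.

For $x_0\in H$ and $u\in L^2(T\times Z)$, problem (1) has a unique solution in $L^p(T,X)\cap C(T,H)$, called the state. We use four standard facts. In them $\Lambda$ is fixed, the data $x_0,u$ range over bounded sets, and $I=[t_1,t_2]\subset(0,b)$.

**(F1)** The states are relatively compact in $L^2(T\times Z)$. The quantities $\sup_I\|Dx(t)\|_p$ and $\|\dot x\|_{L^2(I\times Z)}$ are bounded. The function $\Phi(x(t))$ is absolutely continuous on $I$, with derivative $(Ax,\dot x)$. See [17] and [4], theorem 3.6 and lemma 3.3.

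**(F2)** The map $u\to x$ is continuous from the weak topology into $L^p(T,X)\cap C(T,H)$, uniformly in $(\varphi,x_0)$. This follows from the compactness in (F1) and the inequality
$$\tfrac12\|x(t)-x'(t)\|_2^2+\Lambda^{-1}\int_0^t\|Dx-Dx'\|_p^p\le\int_0^t(u-u',x-x').$$

**(F3)** If the laws G-converge, the initial states converge in $H$ and the controls converge weakly, then the states converge in $C(T,H)$. This follows from [4], theorem 3.16, and (F2). Compare [12], proposition 1.

**(F4)** Every sequence of laws with constant $\Lambda$ has a subsequence that G-converges to a law. The constant of the limit depends only on $\Lambda$ and $p$, and it is $\Lambda$ if $p=2$.

For (F4), theorems 20.4 and 21.1 of [5] give a subsequence whose integral functionals $\Gamma$-converge to an integral functional, on open subsets of $Z$ and also with Dirichlet conditions. Up to constants, and exactly when $p=2$, conditions 1 and 2 are equivalent to

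$$c|\zeta|^p\le\varphi(z,\xi+\zeta)+\varphi(z,\xi-\zeta)-2\varphi(z,\xi)\le C(1+|\xi|+|\zeta|)^{p-2}|\zeta|^2 .$$

The lower bound passes to the limit by averaging two recovery sequences. The upper bound passes to the limit by adding $\pm\zeta\cdot z$ to a recovery sequence and using Hölder's inequality. The limit integrand is nonnegative and vanishes at $0$. Convergence of minimizers gives G-convergence.

For a function $f$ on $I\times Z$ we write
$$f^*(z)=\sup_{t\in I}|f(t,z)|,\qquad \operatorname{osc}_\kappa f(z)=\sup_{|t-t'|\le\kappa}|f(t,z)-f(t',z)|,$$
and $\Delta_sf(t)=f(t+s)-f(t)$. If $f\in H^1(I)$, $h\le|I|$, and the points $s_i\in I$ are at least $h$ apart, then

$$(\operatorname{osc}_\kappa f)^2\le\kappa\int_I|\dot f|^2,\qquad\sum_i|f(s_i)|^2\le\frac Ch\int_I|f|^2+Ch\int_I|\dot f|^2.\tag{3}$$

Let $\mathcal C_\Lambda$ be the set of pairs $(\varphi,x_0)$ with $\varphi$ a regular law with constant $\Lambda$ and $\|x_0\|_2\le\Lambda$.

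**Lemma 1.** *If $u:T\to H$ is Lipschitz, then the following are bounded uniformly over $\mathcal C_\Lambda$:*
$$\sup_I\|Ax(t)\|_2,\quad\|\dot x\|_{L^\infty(I,H)},\quad\|\partial_tV(Dx)\|_{L^2(I\times Z)},\quad\|\partial_ta(z,Dx)\|_{L^q(I\times Z)}.$$

**Proof.** With $\sigma=a(z,Dx)$ we have
$$\frac12\frac d{dt}\|\Delta_sx\|_2^2+\int_Z\Delta_s\sigma\cdot\Delta_sDx=(\Delta_su,\Delta_sx).$$
By (F1), $\|\Delta_sx\|_2\le Cs$ at some time in $(t_1/2,t_1)$. Integrating from that time gives $\|\Delta_sx\|_2\le Cs$ on $I$ and $\iint\Delta_s\sigma\cdot\Delta_sDx\le Cs^2$. The first estimate and the closedness of $A$ give the first two bounds. The second gives the other two, by condition 3, inequality (2) and Hölder's inequality. Q.E.D.

For such controls, $Dx(\cdot,z)$ is therefore continuous on $I$ for almost every $z$, and $(Dx)^*\in L^p(Z)$.

The next lemma provides the only rate in the construction that depends on the individual law. We write $(g)_S$ for the mean of $g$ on $S$.

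**Lemma 2.** *For every law $\varphi$ and $R>0$ there is a nondecreasing function $\omega$, with $\omega(0+)=0$, having the following property. Let the $Q$ be disjoint axis-parallel cubes of side $\delta\le1$ in $Z$. Suppose that $\|g\|_p\le R$, that $g$ is a gradient on each $Q$, and that*
$$\sum_Q\|\operatorname{div}a(z,g)\|^2_{L^2(Q)}\le1/\delta.$$
*Then $\sum_S\int_S|g-(g)_S|\le\omega(\delta)$ for every family of disjoint cubes $S$ of side $\delta^2$, each contained in some $Q$.*

**Proof.** Take a sequence of such data with $\delta_j\to0$. On each cube $Q$ of the $j$-th family put
$$\rho_j=\big(|g|^p+\delta_j|\operatorname{div}a(z,g)|^2\big)_Q,\qquad o_j=|Q|^{-1}\sum_{S\subset Q}\int_S|g-(g)_S|,$$
and let both functions vanish elsewhere. We must show that $\int o_j\to0$. Since $\int\rho_j\le R^p+1$ and $o_j\le2\rho_j^{1/p}$, it suffices to prove the following for almost every $z_0$: along any subsequence on which $\rho_j(z_0)$ is bounded, $o_j(z_0)\to0$.

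Let $z_0$ be a Lebesgue point of $a(\cdot,\xi)$ for all rational $\xi$. Rescale the cube containing $z_0$ to the unit cube. We obtain fluxes $a_j$ and functions $y_j$, bounded in $W^{1,p}$, with $\operatorname{div}a_j(\cdot,Dy_j)\to0$ in $L^2$. Along a further subsequence, $y_j\to y$ weakly. The choice of $z_0$ and condition 1 give $a_j(\cdot,Dy)\to a(z_0,Dy)$ in $L^q$.

Testing with $\zeta(y_j-y)$, where $\zeta\ge0$ is a cutoff, gives
$$\int\zeta\,\big(a_j(\cdot,Dy_j)-a_j(\cdot,Dy)\big)\cdot(Dy_j-Dy)\to0.$$
So $Dy_j\to Dy$ in $L^p_{\rm loc}$, and hence in $L^1$ of the whole cube. The rescaled cubes $S$ have side $\delta_j\to0$. Therefore $o_j(z_0)\to0$. Q.E.D.

## 3. Main results

Our hypothesis on the controls is the following. The number $r>0$ is arbitrary.

$H(U)$: either

1. $N\ge3$ and $\mathcal U=\{u:\|u(t)\|_2\le r\text{ a.e. on }T\}$, or
2. $N\ge1$ and $\mathcal U=\{u:\|u\|_{L^2(T\times Z)}\le r\}$.

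The first constraint is the one in the examples of [12], with a constant radius. Until theorem 6 we fix $\Lambda$ and $I=[t_1,t_2]\subset(0,b)$.

A *schedule* is a finite partition of $Z$, up to a null set, into open *cells* $P$ with null boundaries. Each cell carries a nondegenerate compact interval $I_P\subset(t_1,t_2)$. The *load* of the schedule is
$$\mu=\operatorname*{ess\,sup}_t\sum_P\frac{|P|}{|I_P|}\mathbf 1_{I_P}(t).$$

We now describe one step of the construction. Its data are a Lipschitz control $u^\circ\in\mathcal U$, a schedule, a vector $e\ne0$ and a number $c\in(0,1)$. For a large integer $L$ put

$$\theta=c^{1-1/(2p)},\qquad\ell=L^{-5},\qquad\varepsilon=L^{-7},\qquad h=\theta\varepsilon^2 .$$

*Blocks.* Take a grid of cubes $S$ of side $\ell$, with one edge parallel to $e$. Call $S$ *full* if it lies in a cell. Cut each full cube into $L$ congruent slices orthogonal to $e$. These are the *full blocks*, and they have thickness $L\varepsilon$. Cut every other nonempty set $S\cap P$ by hyperplanes into $L$ *blocks* of equal measure. The blocks that are not full have total measure $o(1)$ as $L\to\infty$.

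*Times.* Number the blocks in each $S\cap P$ from $1$ to $L$. List the blocks of $P$ by taking first those numbered $1$, then those numbered $2$, and so on, always with the cubes in the same order. Divide $I_P$ accordingly into consecutive intervals $I_B$ of length $|I_P||B|/|P|$. Let $s_B$ be the midpoint of $I_B$, and put $t_B^\pm=s_B\pm h$. Within a full cube, the times $s_B$ differ by nonzero multiples of $|I_P|/L$. So, for large $L$, the $2L$ times $t_B^\pm$ of that cube are at least $h$ apart.

*Pulse.* A full block $B$ consists of $L$ slabs of thickness $\varepsilon$. On each slab let $\psi$ be the distance to its boundary, and let $\psi=0$ outside the full blocks. Let $B^+$ be the union of the half-slabs on which $z\cdot e$ is smaller, and $B^-$ the union of the other half-slabs. Cut each remaining block into two parts $B^\pm$ of equal measure by a hyperplane. Then $|e|D\psi=\pm e$ on the sets $B^\pm$, outside a set of total measure $o(1)$.

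Fix $\chi\in C_c^\infty(-2,2)$ with $\chi(\pm1)=\pm1$, and define

$$\Psi(t,z)=c|e|\,\psi(z)\,\chi\Big(\frac{t-s_B}h\Big)\quad(z\in B),\qquad u'=u^\circ+\dot\Psi.$$

The new schedule has the cells $B^\pm$, with intervals centered at $t^\pm_B$ of length $\min\{|I_B|,h/L\}$. Nothing in this construction depends on $(\varphi,x_0)$.

Since $|\dot\Psi|\le Cc\varepsilon/h$ and $c^2/\theta=c^{1+1/(2p)}$, we have

$$\|\dot\Psi\|^2_{L^2(T\times Z)}\le Cc^{1+1/(2p)},\qquad\|\dot\Psi\|_{L^1(T\times Z)}=o(1).\tag{4}$$

In particular $u'\to u^\circ$ weakly as $L\to\infty$.

If $N\ge3$, then $|I_B|=O(L^{-16})$, which is less than $h/L$ for large $L$. The sum defining the new load is then the average of two translates of the old sum, so the load does not increase. Moreover, a block active at time $t$ has $I_B\subset[t-3h,t+3h]$. Such blocks have total measure at most $6h\mu$. Therefore

$$\sup_t\|\dot\Psi(t)\|_2^2\le C\mu c^{1+1/(2p)},\qquad\sup_t\|\dot\Psi(t)\|_1=o(1)\qquad(N\ge3).\tag{5}$$

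For $(\varphi,x_0)\in\mathcal C_\Lambda$, let $x^\circ,x'$ be the states for $u^\circ,u'$. Define
$$g^\circ(z)=Dx^\circ(s_B,z)\ \text{ on }B,\qquad g'(z)=Dx'(t_B^\pm,z)\ \text{ on }B^\pm.$$
Put $R=1+\|V(g^\circ)\|_2$ and $\nu=1/(4p^2)$, and let $\mathbb E$ denote averaging over blocks.

**Proposition 3.** *There are $c_0,C>0$, depending only on $N,p,Z,\Lambda,|e|$, such that the following hold for $c\le c_0$ and all large $L$.*

(i) $\|V(g')-V(g^\circ)\|_2\le CRc$.

(ii) $\|\operatorname{osc}_{h/L}V(Dx')\|_2=o(1)$.

(iii) $\|\mathbb E(g'-g^\circ)-ce\|_1\le CRc^{1+\nu}$.

(iv) *Let $d$ be a test field. Let $y\in L^p(I,X)$ satisfy $\int_I\|Dy-Dx'\|_p^p\le h/L^2$ and $\operatorname{div}d(z,Dy(t))=0$ for a.e. $t\in I$. Then*
$$\big\|\mathbb E\big[e\cdot(d(z,g')-d(z,g^\circ))\big]\big\|_1=o(1).$$

*The threshold for $L$ and the terms $o(1)$ are uniform in $(\varphi,x_0)\in\mathcal C_\Lambda$, $d$ and $y$.*

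**Proof.** The symbols $O$ and $o$ refer to $L\to\infty$. They may depend on the data of the step, but not on $(\varphi,x_0)$, $d$ or $y$. Double integrals are over $I\times Z$. Put
$$w=x'-x^\circ,\qquad v=w-\Psi,\qquad W=V(Dx')-V(Dx^\circ),$$
and let $\sigma^\circ,\sigma'$ be the two fluxes. Then $\dot v=\operatorname{div}(\sigma'-\sigma^\circ)$, and $v=w=0$ near $t_1$. By lemma 1 and (3), $R=O(1)$ and $\|\operatorname{osc}_{Lh}V(Dx^\circ)\|_2=o(1)$.

*Step 1: energy estimates.* Let
$$G=1+|V(g^\circ)|+\operatorname{osc}_{3h}V(Dx^\circ)+W^*.$$
This function is in $L^2(Z)$, because lemma 1 applies to $u'$ as well. For $z\in B$ and $|t-s_B|\le3h$,
$$(1+|Dx^\circ|+|Dx'|)^{p-2}\le CG(z)^2.$$
Test the equation for $v$ with $v=w-\Psi$, and apply (2) and Young's inequality to $\iint(\sigma'-\sigma^\circ)\cdot D\Psi$. This gives

$$\sup_I\|v\|_2^2+\iint(\sigma'-\sigma^\circ)\cdot Dw\le C\iint G^2|D\Psi|^2\le C\|G\|_2^2c^2h.\tag{6}$$

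Next, $\tilde x=x'-\Psi$ solves $\partial_t\tilde x-\operatorname{div}\sigma'=u^\circ$ and equals $x^\circ$ near $t_1$. By (F1) and (4), $\partial_t\tilde x=O(1)$ in $L^2(I\times Z)$. For $0<s<h$, apply $\Delta_s$ to this equation and test with $\Delta_s\tilde x$ on $[t_1,t_2-s]$. We get
$$\iint\Delta_s\sigma'\cdot\Delta_sDx'\le O(1)s^2+\iint\Delta_s\sigma'\cdot\Delta_sD\Psi .$$
On the support of $\Delta_sD\Psi$, both $t$ and $t+s$ are within $3h$ of $s_B$, and $|\Delta_sD\Psi|\le Ccs/h$. Use (2) again, then condition 3, and let $s\to0$:

$$\iint|\partial_tV(Dx')|^2\le O(1)+C\|G\|_2^2c^2/h.\tag{7}$$

By (3), (6) and (7), $\|W^*\|_2^2\le C\|G\|_2^2c^2+O(h)$. On the other hand, $\|G\|_2\le CR+\|W^*\|_2+o(1)$. So for $c\le c_0$ and large $L$,
$$\|G\|_2\le CR,\qquad\|W^*\|_2\le CRc.$$
This proves (i), and (ii) follows from (3) and (7). We also obtain

$$\|(Dv)^*\|_p^p\le CR^2c^2,\qquad\iint\big(|Dv|^p+|Dw|^p\big)=O(h),\qquad\|G_1\|_p=O(1),\tag{8}$$

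where $G_1=1+(Dx^\circ)^*+(Dx')^*$. In particular $v,w\to0$ in $C(I,H)\cap L^p(I,X)$.

*Step 2: the time derivative of $v$.* Since $Ax'=Ax^\circ-\dot v$, the chain rule in (F1) gives

$$\iint|\dot v|^2=\Phi(x^\circ(t_2))-\Phi(x'(t_2))+\int_I\big[(Ax^\circ,\dot w)-(\dot x^\circ,\dot v)\big]+\iint(\sigma'-\sigma^\circ)\cdot D\dot\Psi .$$

By convexity, the first difference is at most $-(Ax^\circ(t_2),w(t_2))=o(1)$. By lemma 1, the functions $Ax^\circ$ and $\dot x^\circ=u^\circ-Ax^\circ$ are bounded in $H$, and their time derivatives are bounded in $L^q(I,X^*)$. Integration by parts in time therefore shows that the middle integral is $o(1)$. By (2) and (6), the last integral is at most $C(R^2c^2h)^{1/2}(R^2c^2/h)^{1/2}$. Hence, for large $L$,

$$\iint|\dot v|^2\le CR^2c^2.\tag{9}$$

*Step 3: proof of (iii).* On $B^\pm$ we have $g'-g^\circ=ce+Dv(t_B^\pm)$, up to an error that is $o(1)$ in $L^1(Z)$. By (8), the blocks that are not full contribute $o(1)$. On a full block put $f=v(t_B^+)-v(t_B^-)$. It remains to estimate

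$$\sum_B\Big|\int_{B^+}Df\Big|+\sum_B\Big|\int_BDv(t_B^-)\Big|.\tag{10}$$

By (9), $\sum_B\int_Bf^2\le CR^2c^2\theta\varepsilon^2$. Let $\varrho=c^{1/q}$. On each half-slab let $\zeta=\min\{1,\operatorname{dist}(z,\text{boundary})/(\varrho\varepsilon)\}$. The set $\{\zeta<1\}$ has relative measure at most $C\varrho$, and
$$\int Df=\int(1-\zeta)Df-\int fD\zeta.$$
By (8) and Hölder's inequality, the first sum in (10) is at most
$$CR\Big(\varrho^{1/q}c^{2/p}+c\sqrt{\theta/\varrho}\Big)=CR\big(c^{1+1/p^2}+c^{1+1/(4p)}\big)\le CRc^{1+\nu}.$$

For the second sum fix $\kappa>0$. Take cutoffs $\zeta_B\in C_c^\infty(B)$ that equal $1$ outside a set of measure $\kappa|B|$ and satisfy $|D^2\zeta_B|\le C_\kappa(L\varepsilon)^{-2}$. The function $k_B(t)=\int\zeta_BDv(t)$ has derivative $\int D^2\zeta_B\,(\sigma'-\sigma^\circ)$. Compare $k_B(t_B^-)$ with its mean over $[t_B^-,t_B^-+Lh]$:

$$\sum_B|k_B(t_B^-)|\le\int_Z\Big(\frac1{Lh}\int_I|Dv|^pdt\Big)^{1/p}dz+\frac{C_\kappa Lh}{(L\varepsilon)^2}\|(\sigma'-\sigma^\circ)^*\|_1 .$$

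By (8), the right side is $O(L^{-1/p})+C_\kappa O(L^{-1})$, and removing the cutoffs costs $O(\kappa^{1/q})$. Since $\kappa$ is arbitrary, the second sum in (10) is $o(1)$. This proves (iii).

*Step 4: proof of (iv).* Again we may ignore the blocks that are not full. Let $F_B^\pm(z)$ be the mean of $d(z,Dy(t,z))$ over $[t^\pm_B,t^\pm_B+h/L]$, minus its mean over $[t^\pm_B,t^\pm_B+Lh]$. This field is divergence free in $Z$.

By the assumption on $y$, (ii) and (8), the functions

$$\rho_1=\Big(\frac Lh\int_I|Dy-Dx'|^p\Big)^{1/p}+\operatorname{osc}_{h/L}Dx',\qquad\rho_2=\Big(\frac1{Lh}\int_I|Dy-Dx^\circ|^p\Big)^{1/p}+\operatorname{osc}_{Lh}Dx^\circ$$

are $o(1)$ in $L^p(Z)$. Put $\rho=C\sum_{i=1}^2(G_1^{p-2}\rho_i+\rho_i^{p-1})$, so that $\|\rho\|_1=o(1)$. For every $B$, both signs and almost every $z\in Z$,

$$\big|F_B^\pm(z)-d(z,Dx'(t_B^\pm,z))+d(z,Dx^\circ(t_B^\pm,z))\big|\le\rho(z).\tag{11}$$

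On $B$ we also have $|d(z,Dx^\circ(t^\pm_B,z))-d(z,g^\circ)|\le\rho$. So it suffices to show that $\sum_{B,\pm}|\int_{B^\pm}e\cdot F_B^\pm|=o(1)$.

On each full cube $S$ take a cutoff $\zeta$ that depends only on the coordinates orthogonal to $e$. Choose it to vanish near the lateral faces, to equal $1$ outside a set of measure $\kappa|S|$, and to satisfy $|D\zeta|\le C_\kappa/\ell$. If $N=1$, take $\zeta=1$. Since $|F_B^\pm|\le CG_1^{p-1}+\rho$, inserting $\zeta$ changes our sum by $O(\kappa^{1/p})+o(1)$.

Let $F$ be divergence free. The integral of $\zeta e\cdot F$ over a cross-section of $S$ is a function of the height, and its derivative is the cross-sectional integral of $|e|D\zeta\cdot F$. This function is therefore bounded by $C_\kappa\ell^{-1}\int_S|F|$. Since $B^\pm$ is a union of cross-sections of total thickness less than $\ell/L$,
$$\Big|\int_{B^\pm}\zeta e\cdot F_B^\pm\Big|\le\frac{C_\kappa}L\int_S|F_B^\pm| .$$
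By (11), the sum of these terms is at most
$$C_\kappa\|\rho\|_1+C_\kappa\sum_S\int_SG_1^{p-2}\Big(\frac1L\sum_{B\subset S,\ \pm}|Dw(t_B^\pm,z)|^p\Big)^{1/p}dz .$$
The times in the inner sum are at least $h$ apart. So (3), applied to $W$, together with (6) and (7), gives
$$\sum_S\int_S\sum_{B\subset S,\ \pm}|Dw(t_B^\pm,z)|^p\,dz=O(1).$$
The preceding bound is thus $C_\kappa(o(1)+O(L^{-1/p}))$. Since $\kappa$ is arbitrary, (iv) follows. Q.E.D.

Next we iterate this step along a polygon. Fix a sequence $\gamma_0=0,\gamma_1,\gamma_2,\dots$ in $\mathbf Q^N$ whose consecutive terms are distinct, and in which every pair of distinct rational points occurs consecutively. For a given $n$, put
$$e_k=\gamma_i-\gamma_{i-1}\qquad\text{for }(i-1)n<k\le in.$$

**Proposition 4.** *Assume $H(U)$. There are constants $R_0$ and $C_m$, $m\ge1$, with the following property. For all $m,n_0\ge1$ and $\bar u\in\mathcal U$ there exist*

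* *an integer $n\ge n_0$;*
* *a weakly open subset $\mathcal O$ of $\mathcal U$, containing a control within $L^2$-distance $1/n_0$ of $\bar u$;*
* *successively finer finite partitions of $Z$, of mesh at most $\sqrt N/n$, with averaging operators $\mathbb E_1,\dots,\mathbb E_{mn+1}$,*

*such that for every $(\varphi,x_0)\in\mathcal C_\Lambda$ there are fields $g_0,\dots,g_{mn}$ satisfying:*

(a) $\|g_0\|_p\le R_0$, $\ \|g_k\|_p\le C_m$, *and* $\|V(g_k)-V(g_{k-1})\|_2\le C_m/n$;

(b) $\|\mathbb E_k(g_k-g_{k-1})-e_k/n\|_1\le C_mn^{-1-\nu}$;

(c) $\|g_k-\mathbb E_{k+1}g_k\|_1\le2\omega(1/n)+1/n$, *where $\omega$ is given by lemma 2 for $\varphi$ and $C_m$;*

(d) *if $d$ is a test field and the state $x$ for some $u\in\mathcal O$ satisfies $\operatorname{div}d(z,Dx)=0$ on $I\times Z$, then*
$$\big\|\mathbb E_k\big[e_k\cdot(d(z,g_k)-d(z,g_{k-1}))\big]\big\|_1\le C_mn^{-2}.$$

**Proof.** Approximate $\bar u$ in $L^2$ by a Lipschitz control $u_{-1}$ that satisfies the constraint with a radius smaller than $r$. Start from the schedule with the single cell $Z$. By lemma 1 and (3), we may take its interval $I_Z$ so short that $\|\operatorname{osc}_{|I_Z|}V(Dx_{-1})\|_2\le1$ throughout $\mathcal C_\Lambda$. This fixes the initial load $\mu$.

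Now take $n$ large and $c=1/n$. Perform the step for $k=0,1,\dots,mn+1$, using the vector $e_k$, with $e_0=e_1$. Denote the resulting controls and states by $u_k$ and $x_k$, the fields $g^\circ,g'$ by $g_k^\circ,g_k$, and the block average by $\mathbb E_k$. The integers $L_k\ge n$ are chosen successively. Each requirement below is met by taking $L_k$ large after its predecessors are fixed, uniformly over $\mathcal C_\Lambda$.

*Admissibility.* The function $u_{k-1}-u_{-1}$ is bounded. So by the $L^1$ bounds in (4) and (5), its inner product with $\dot\Psi_k$ can be made smaller than $n^{-2}$. Hence
$$\|u_k-u_{-1}\|^2_{L^2(T\times Z)}\le C_mn^{-1/(2p)}.$$
For $N\ge3$ we get in the same way $\sup_t\|u_k(t)-u_{-1}(t)\|_2^2\le C_m(1+\mu)n^{-1/(2p)}$. For large $n$, all the $u_k$ therefore lie in $\mathcal U$ and are close to $\bar u$.

*The set $\mathcal O$.* By (F2), $u_k$ has a weakly open neighborhood $\mathcal O_k$ in $\mathcal U$ on which
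$$\int_I\|Dx-Dx_k\|_p^p\le h_k/L_k^2$$
throughout $\mathcal C_\Lambda$. Since $u_k\to u_{k-1}$ weakly as $L_k\to\infty$, we can keep $u_k$ in all earlier $\mathcal O_j$. Let $\mathcal O=\bigcap_k\mathcal O_k$. This set contains $u_{mn+1}$.

*Properties (a), (b) and (d).* Require (i) and (iii) of proposition 3, and make the quantities in (ii) and (iv) at most $n^{-p}$. For $k\ge1$, property (ii) of the preceding step gives
$$\|V(g_k^\circ)-V(g_{k-1})\|_2\le n^{-p},\qquad\|g_k^\circ-g_{k-1}\|_p\le Cn^{-2}.$$
By (F1) and the choice of $I_Z$, $\|V(g_0^\circ)\|_2$ is bounded independently of $m,n,\bar u$. By (i), the same holds for $\|V(g_0)\|_2$ once $n$ is large. Again by (i),
$$1+\|V(g_k)\|_2\le(1+C_m/n)\big(1+\|V(g_{k-1})\|_2+n^{-p}\big).$$
Iterating this at most $mn$ times, and enlarging $C_m$, gives (a). Then (iii) gives (b), and (iv) with $y=x$ gives (d).

*Property (c).* At step $k+1$ put $\delta=\ell^{1/2}\le1/n$. Consider those cubes $Q$ of the axis-parallel $\delta$-grid that lie in cells produced by step $k$. On each cell, $g_k$ equals $Dx_k(t)$ for a single time $t$. So by lemma 1,
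$$\sum_Q\|\operatorname{div}a(z,g_k)\|^2_{L^2(Q)}$$
is bounded independently of $L_{k+1}$. For large $L_{k+1}$ it is at most $1/\delta$.

Apply lemma 2 to the cubes $S$ of step $k+1$ that lie in some $Q$. Each is a union of blocks, so together they contribute at most $2\omega(1/n)$ to the norm in (c). The rest of $Z$ is a union of blocks of total measure $o(1)$. By (a), it contributes at most $1/n$ for large $L_{k+1}$. Q.E.D.

Property (b) controls only conditional means. We now show that the fluctuations do not accumulate, however slowly $\omega$ tends to zero. Put $\pi_k=n^{-1}\sum_{j=1}^ke_j$, so that $\pi_{in}=\gamma_i$.

**Proposition 5.** *Fix $m$ and $\varphi$. For any sequence of families satisfying (a)–(c), with $n\to\infty$,*
$$\max_{k\le mn}\|g_k-g_0-\pi_k\|_1\to0.$$

**Proof.** Let $\bar g_k=\mathbb E_{k+1}g_k$. With respect to normalized Lebesgue measure and the partitions of levels $k+1$, the sequence
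$$M_k=\bar g_k-\bar g_0-\sum_{j=1}^k\mathbb E_j(g_j-g_{j-1})$$
is a martingale with $M_0=0$. Put $Y_k=\bar g_0+\pi_k+M_k$. By (b) and (c), $\eta_n=\max_k\|Y_k-g_k\|_1\to0$. It therefore suffices to prove that $\max_k\|M_k\|_1\to0$. We treat one component at a time.

Fix $k$ and an integer $l\le n$. Choose $0=k_0\le\dots\le k_l=k$ with gaps at most $2mn/l$. For a sequence $f$, write
$$\mathcal S(f)=\Big(\sum_{j=1}^l|f_{k_j}-f_{k_{j-1}}|^2\Big)^{1/2}.$$
Davis' inequality [6] states that $\|M_k\|_1\le C\|\mathcal S(M)\|_1$ with an absolute constant. Hence
$$\|M_k\|_1\le C\|\mathcal S(Y)\|_1+C_ml^{-1/2}.$$

Let $[s]$ denote the truncation of $s$ to $[-\delta,\delta]$. The function $s-[s]$ is $1$-Lipschitz in $s$, and it is $\delta^{1-p/2}$-Lipschitz in $|s|^{(p-2)/2}s$. So (a) gives
$$\|\mathcal S(Y-[Y])\|_1\le2l\eta_n+C_m\delta^{1-p/2}l^{-1/2}.$$

For the truncated part we argue as in the proof of Tanaka's formula. A primitive $\Theta$ of $[s]$ satisfies
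$$\tfrac12\big|[s']-[s]\big|^2\le\Theta(s')-\Theta(s)-[s](s'-s).$$
Apply this to consecutive terms $Y_{k_j}$, sum, and integrate. The martingale increments drop out, and $\Theta$ is $\delta$-Lipschitz. We obtain
$$\tfrac12\|\mathcal S([Y])\|_2^2\le\delta\|Y_k-Y_0\|_1+C_m\delta\le C_m\delta$$
for large $n$. Thus
$$\limsup_{n\to\infty}\max_k\|M_k\|_1\le C_m\big((1+\delta^{1-p/2})l^{-1/2}+\delta^{1/2}\big).$$
Let $l\to\infty$ and then $\delta\to0$. Q.E.D.

We come to the main theorem.

**Theorem 6.** *Assume $H(U)$. There is a set $\mathcal G\subset\mathcal U$, which is a dense $G_\delta$ for both the weak and the norm topology of $L^2(T\times Z)$, with the following property. Let $u\in\mathcal G$, let $\varphi$ be any regular law, let $x_0\in H$, and let $x$ be the state. Let $I\subset T$ be any nondegenerate interval.*

(a) *If $d$ is a test field and $\operatorname{div}d(z,Dx)=0$ on $I\times Z$, then $d(z,\cdot)$ is linear and skew-symmetric for almost every $z$.*

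(b) *If a law $\tilde\varphi$, regular or not, with any initial state and the same control $u$, produces the same state on $I$, then $\tilde\varphi=\varphi$.*

(c) *For almost every $z$, the essential range of $Dx(\cdot,z)$ on $I$ is $\mathbf R^N$.*

**Proof.** Let $\Lambda,m,n_0$ be positive integers, and let $I\subset(0,b)$ be a compact interval with rational endpoints. Take the union of the sets $\mathcal O$ furnished by proposition 4, over all $\bar u$ and all values of its parameter that are at least $n_0$. This union is weakly open and norm dense in $\mathcal U$. Let $\mathcal G$ be the intersection of these countably many unions. Since $\mathcal U$ is complete in the $L^2$ norm, Baire's theorem shows that $\mathcal G$ is norm dense. So it is a dense $G_\delta$ in both topologies.

(a) Shrink $I$ to a rational interval in $(0,b)$, and choose an integer $\Lambda$ with $(\varphi,x_0)\in\mathcal C_\Lambda$. Fix $m$. Since $u\in\mathcal G$, there are families satisfying all the estimates of proposition 4, with $n\to\infty$. Put
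$$D_i(z,\zeta)=(\gamma_i-\gamma_{i-1})\cdot\big(d(z,\zeta+\gamma_i)-d(z,\zeta+\gamma_{i-1})\big).$$

Fix $i\le m$ and let $\mathbb E=\mathbb E_{(i-1)n+1}$. Summing (d) of proposition 4 over $(i-1)n<k\le in$ gives
$$\big\|\mathbb E\big[(\gamma_i-\gamma_{i-1})\cdot\big(d(z,g_{in})-d(z,g_{(i-1)n})\big)\big]\big\|_1\le C_m/n .$$
The map $g\to d(z,g)$ is Lipschitz from bounded subsets of $L^{p-1}$ into $L^1$. Also, a sequence that is bounded in $L^p$ and tends to $0$ in $L^1$ tends to $0$ in $L^{p-1}$. So proposition 5 and (c) of proposition 4 give
$$\|\mathbb ED_i(z,\bar g_0)\|_1\to0,\qquad\text{where }\bar g_0=\mathbb E_1g_0.$$

We now remove $\mathbb E$. The field $\bar g_0$ is constant on its blocks, and $\|\bar g_0\|_p\le R_0$. The set $\{|\bar g_0|>K\}$ contributes at most $C_m/K$ to $\|D_i(z,\bar g_0)\|_1$. On its complement, regard $z\to D_i(z,\cdot)$ as a fixed integrable function with values in $C(\{|\zeta|\le K\})$. Its block averages converge to it in $L^1$ as the mesh tends to zero. Letting $n\to\infty$ and then $K\to\infty$, we obtain
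$$\|D_i(z,\bar g_0)\|_1\to0.$$

Thus for every $m$ there is a field $g^m$ with
$$\|g^m\|_p\le R_0,\qquad\sum_{i\le m}\|D_i(z,g^m)\|_1\le2^{-m}.$$
For almost every $z$, it follows that $D_i(z,g^m(z))\to0$ for all $i$. By Fatou's lemma, for almost every $z$ the sequence $g^m(z)$ has a finite cluster point $\zeta$. Then $D_i(z,\zeta)=0$ for all $i$. By the choice of $(\gamma_i)$ and the continuity of $d(z,\cdot)$,
$$(d(z,\xi)-d(z,\eta))\cdot(\xi-\eta)=0\qquad\text{for all }\xi,\eta\in\mathbf R^N .$$
Taking $\eta=0$ gives $d(z,\xi)\cdot\xi=0$. Hence $d(z,\xi)\cdot\eta=-d(z,\eta)\cdot\xi$, which proves (a).

(b) Subtracting the two equations gives $\operatorname{div}(\tilde a-a)(z,Dx)=0$ on $I\times Z$. A positive multiple of $\tilde a-a$ is a test field. By (a), $\xi\cdot D_\xi(\tilde\varphi-\varphi)=0$. So $\tilde\varphi-\varphi$ is constant on rays, and it vanishes at $\xi=0$.

(c) Otherwise there are a ball $B_0$ not containing $0$ and a set $Z_0$ of positive measure such that $Dx\notin B_0$ a.e. on $I\times Z_0$. Take a small nonzero $f\in C_c^\infty(B_0)$, and let $d(z,\xi)=\mathbf 1_{Z_0}(z)Df(\xi)$. Then $d(z,Dx)=0$, which contradicts (a). Q.E.D.

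The first consequence is that a single trajectory tests G-convergence.

**Theorem 7.** *Assume $H(U)$ and let $u\in\mathcal G$. Let $\varphi_n$ be laws with a common constant, and let $\varphi$ be a regular law. Let $x_n,x$ be their states for $u$, with $x_n(0)\to x(0)$ in $H$. The following are equivalent:*

(a) *$\varphi_n$ G-converges to $\varphi$;*

(b) *$x_n\to x$ in $C(T,H)$;*

(c) *$x_n\to x$ weakly in $L^2(I\times Z)$ for some nondegenerate interval $I\subset T$.*

**Proof.** By (F3), (a) implies (b), and clearly (b) implies (c). Assume (c). By (F4), every subsequence has a further subsequence that G-converges to a law $\tilde\varphi$. By (F3), the state for $\tilde\varphi$ equals $x$ on $I$. Theorem 6(b) gives $\tilde\varphi=\varphi$. So the whole sequence G-converges to $\varphi$. Q.E.D.

We return to $(P_1)$ and $(P_2)$, under the following hypotheses.

$H(E)$: $E$ is a set of pairs $\lambda=(\varphi,x_0)$ which is a compact metric space for G-convergence of $\varphi$ together with convergence of $x_0$ in $H$. The laws have a common constant in conditions 1 and 2, and all but at most one of them are regular.

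$H(J)$: $J:E\times\mathcal U\to\mathbf R$ is continuous when $\mathcal U$ carries the $L^2$ norm, and $m_1:E\to\mathbf R$ is continuous.

**Theorem 8.** *Assume $H(U)$, $H(E)$ and $H(J)$. Let $u^*\in\mathcal G$ and $\varepsilon>0$. Then there exist*

* *a time $\tau\in(0,\varepsilon)$ and a tolerance $\delta>0$;*
* *a bounded linear map $\mathcal M:L^2((0,\tau)\times Z)\to\mathbf R^l$;*
* *finitely many controls $u^1,\dots,u^k\in\mathcal U$, all equal to $u^*$ on $[0,\tau]$;*
* *a rule $i:\mathbf R^l\to\{1,\dots,k\}$,*

*such that for every $\lambda\in E$,*
$$|y-\mathcal Mx(\lambda,u^*)|\le\delta\quad\Longrightarrow\quad J(\lambda,u^{i(y)})\le m_1(\lambda)+\varepsilon .$$
*In particular, if the controller may revise the control once in the light of the past state, the min-max value is $\max_{\lambda\in E}m_1(\lambda)$.*

**Proof.** For each $\lambda$ choose a control with cost less than $m_1(\lambda)+\varepsilon/2$ that satisfies the constraint with a radius smaller than $r$. By $H(J)$, the cost inequality persists near $\lambda$. So there are an open cover $E_1,\dots,E_k$ of $E$ and such controls $v^1,\dots,v^k$ with
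$$J(\cdot,v^j)<m_1+\varepsilon/2\quad\text{on }E_j.$$
Let $u^j$ equal $u^*$ on $[0,\tau]$ and $v^j$ afterwards. For small $\tau$, each $u^j$ belongs to $\mathcal U$. By continuity of $J$ and compactness of $E$, we may also assume that $J(\cdot,u^j)\le m_1+\varepsilon$ on $E_j$.

Choose $\rho>0$ so that every subset of $E$ of diameter at most $\rho$ lies in some $E_j$. The map $\lambda\to x(\lambda,u^*)|_{(0,\tau)}$ is continuous by (F3). It is injective by theorem 6(b), since the state also determines its initial value. The pairs of parameters at distance at least $\rho$ form a compact set. So there are a finite-rank map $\mathcal M$ and $\delta>0$ such that
$$|\mathcal Mx(\lambda,u^*)-\mathcal Mx(\lambda',u^*)|>2\delta$$
for all these pairs.

For any $y$, the parameters with $|y-\mathcal Mx(\lambda,u^*)|\le\delta$ therefore form a set of diameter at most $\rho$. Let $i(y)$ be the least $j$ for which $E_j$ contains this set. This proves the first assertion. The second follows because no admissible control costs less than $m_1(\lambda)$. Q.E.D.

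Finally, the controls in $\mathcal G$ cannot be taken more integrable.

**Proposition 9.** *Let $p=2$. Suppose that $u\in L^s(T\times Z)$ for some $s>2$, or that $N=1$ and $u\in L^\infty(T,H)$. Then two different regular laws, with $x_0=0$, produce the same state on all of $T$.*

**Proof.** Let $x$ be the state for $\varphi=|\xi|^2/2$. We claim that $G(z)=\operatorname*{ess\,sup}_t|Dx(t,z)|$ is finite almost everywhere.

In the first case we may assume $s<\infty$. Maximal regularity gives $x\in W^{2,1}_s(T\times Z)$. The inequality $\|Dy\|_s^2\le C\|y\|_s\|y\|_{W^{2,s}}$ then yields $\iint|\Delta_\kappa Dx|^s\le C\kappa^{s/2}$. So for $1/s<\alpha<1/2$ and almost every $z$, we have $Dx(\cdot,z)\in W^{\alpha,s}(T)\subset L^\infty(T)$.

In the second case, the bound $\|De^{t\Delta}\|_{L^2\to L^\infty}\le Ct^{-3/4}$ and Duhamel's formula show that $Dx$ is bounded.

Now $\tilde\varphi(z,\xi)=\frac12|\xi|^2+\frac12(|\xi|-G(z))_+^2$ is a regular law with $\Lambda=2$, and it has the same state. Q.E.D.

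**Remark.** Under the constraint $\|u(t)\|_2\le r$, universal controls thus exist for $N\ge3$ and, when $p=2$, do not exist for $N=1$. We have not settled the case $N=2$ for this constraint. Nor do we know whether condition 3 can be dropped when $p>2$. The proof gives no useful estimate for $l$ or $\delta$ in theorem 8.

## 4. Applications

Throughout this section we assume $H(U)$, fix $x_0$, and use the tracking cost
$$J(\lambda,u)=\int_0^b\big(\|x(\lambda,u)(t)-\hat x(t)\|_2^2+\alpha\|u(t)\|_2^2\big)\,dt,$$
with $\hat x\in L^2(T\times Z)$ and $\alpha\ge0$. Under $H(E)$, fact (F3) shows that the first term is continuous on the compact space $E\times\mathcal U$, with $\mathcal U$ given the weak topology. The second term does not depend on $\lambda$. Hence $H(J)$ holds.

In (B) and (C), G-convergence is metrized by
$$\sum_j2^{-j}\min\{1,\|A^{-1}f_j-\tilde A^{-1}f_j\|_2\},$$
where $(f_j)$ is dense in $X^*$. This expression separates the laws by theorem 6(b).

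**(A)** Let $k(z)$ be measurable and bounded between two positive constants. Then
$$\frac{k(z)}p|\xi|^p,\qquad\frac{k(z)}p\sum_{i=1}^N|\xi_i|^p,\qquad\frac{k(z)}p\big((1+|\xi|^2)^{p/2}-1\big)$$
are regular laws. The second is the pseudo-Laplacian treated in [12]. By theorem 6, one trajectory with $u\in\mathcal G$ determines $k$. It also excludes every other law, including one that differs only at very large gradients and only on a small measurable subset of $Z$.

**(B)** Let $p=2$, and let $E$ consist of *all* laws with
$$\Lambda^{-1}\mathrm{Id}\le D^2_\xi\varphi(z,\xi)\le\Lambda\,\mathrm{Id}.$$
This set is G-compact by (F4), and all its members are regular. By theorem 7, for $u\in\mathcal G$ and any nondegenerate interval $I$, the map $\varphi\to x|_I$ is a homeomorphism from $E$ onto a compact subset of $L^2(I\times Z)$. By theorem 8, a controller who knows only $\Lambda$ about the medium can come within any $\varepsilon$ of the cost achieved by a controller who knows the entire law.

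**(C)** Let $\varphi(z,\xi)$ be periodic in $z\in\mathbf R^N$ and satisfy $H(\varphi)$. Let $E$ consist of the laws $\varphi(z/\lambda,\xi)$, $0<\lambda\le1$, together with the homogenized law, which is a law by (F4). This is the setting of the homogenization example of [12].

For $\lambda>0$, the flux depends continuously on $\lambda$ in measure, which gives G-continuity. At $\lambda=0$, G-continuity follows from the periodic homogenization theorem ([5], chapter 24). So $E$ is compact, and only the homogenized law can fail to be regular. Thus $H(E)$ holds. By theorem 8, one strategy is $\varepsilon$-optimal for every period and for the homogenized system simultaneously.
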